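# Sharpness-Aware Bilevel Optimization with a Strongly Convex Inner Problem Has Minimax Rate $n^{-1/4}$ from Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware bilevel optimization replaces the inner objective by its maximum over a ball. We determine how accurately the resulting population problem can be solved from $n$ samples, when the inner sample losses are smooth and strongly convex and the outer objective is known and Lipschitz. Our upper and lower bounds match in the sample size, both dimensions, the radius and the Hessian Lipschitz constant, up to factors depending only on the condition number. For fixed dimensions, a fixed positive radius and any condition number above one, the minimax excess risk is of order $n^{-1/2}$ in inner dimension at most two, and $n^{-1/4}$ otherwise. For a general compact perturbation set, the rate $n^{-1/2}$ holds at all condition numbers exactly when the inner dimension is at most two or the convex hull of the set has at most three extreme points. If strong convexity is weakened to the Polyak–Łojasiewicz condition, the minimax excess risk for the ball stays above a constant from inner dimension two.

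## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) trains a model against the worst weight perturbation in a ball. Sharpness-Aware Bilevel Optimization (SABO; Anonymous, 2026) applies this idea to both levels of a bilevel problem and enforces inner optimality by a penalty of weight $\gamma$. Its analysis contains a penalty error of order $1/\gamma$ (Theorem C.8 there). It also contains a statistical error of order $\gamma\sqrt{(d_1+d_2)/n}$, up to logarithms (Theorem D.1 there), where $d_1$ and $d_2$ are the outer and inner dimensions. The two theorems have different hypotheses, but balancing them suggests the rate $((d_1+d_2)/n)^{1/4}$.

For ordinary bilevel optimization with a smooth, strongly convex inner loss, this rate would be far from optimal: the correct one is $\sqrt{d_1/n}$, whatever the inner dimension. One might therefore expect a finer analysis to remove both the fourth root and $d_2$. We show that, once the inner problem is sharpness-aware and $d_2\ge3$, no estimator can remove either.

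**Contributions.**

I. For smooth, strongly convex inner losses and Euclidean perturbations, we determine the minimax excess risk, with no logarithmic gap (Theorem 3.1). The exponent changes between $d_2=2$ and $d_2=3$. Globally minimizing the empirical SABO Lagrangian with a large enough penalty attains the rate (Theorem 3.2).

II. Under the same assumptions, we classify the compact perturbation sets that avoid the slow rate at every condition number (Theorem 4.2). For $d_2\ge3$, no norm ball does.

III. Under the Polyak–Łojasiewicz (PL) condition used for SABO, no estimator is uniformly consistent when $d_2\ge2$ (Theorem 5.1). The example also shows that maximizing over a ball does not preserve the PL condition.

## 2 Sharpness-Aware Bilevel Learning

Let $X$ be the unit ball of $\mathbb R^{d_1}$, and let $K$ be a nonempty compact subset of the unit ball of $\mathbb R^{d_2}$. SABO uses $K=B_\eta$, the ball of radius $\eta$. For a strongly convex function $G$, write

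$$G_K(y):=\max_{\nu\in K}G(y+\nu),\qquad y_K(G):=\arg\min_y G_K(y).$$

Given a loss $g(x,y;\zeta)$, a distribution $\mathcal D$ and an outer radius $\rho\ge0$, put $g_{\mathcal D}=\mathbb E_{\zeta\sim\mathcal D}\,g(\cdot,\cdot;\zeta)$. The population problem is

$$\min_{x\in X}\ \Phi(x):=F\big(x,\,y_K(g_{\mathcal D}(x,\cdot))\big),\qquad F(x,y):=\max_{\|\epsilon\|\le\rho,\ \nu\in K}f(x+\epsilon,y+\nu).\tag{1}$$

Fix $0<\mu<L$ and $M\in[1,\infty]$, and let $\kappa=L/\mu$.

**Assumption 2.1.** *The function $f$ is $1$-Lipschitz.*

**Assumption 2.2.** *For every $\zeta$, the function $g(\cdot,\cdot;\zeta)$ has an $L$-Lipschitz gradient, is $\mu$-strongly convex in $y$, and satisfies $\|\nabla_yg(0,0;\zeta)\|\le L$.*

**Assumption 2.3.** *If $M<\infty$, then for every $\zeta$ the Hessian of $g(\cdot,\cdot;\zeta)$ is $ML$-Lipschitz.*

An estimator $\hat x\in X$ knows $f$ and $g$, sees $n$ independent samples from $\mathcal D$, and may be randomized. The minimax excess risk is

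$$\mathcal E_n(K):=\sup_{f,g}\ \inf_{\hat x}\ \sup_{\mathcal D}\ \mathbb E\Big[\Phi(\hat x)-\inf_X\Phi\Big],$$

where $f$ and $g$ satisfy Assumptions 2.1–2.3. Throughout, $n\ge d_1$, and the symbols $\lesssim$ and $\asymp$ hide factors depending only on $\kappa$.

### 2.1 Penalty Estimator

Let $g_S$ be the empirical mean of the losses, and let $\hat\phi(x,y)=\max_{\nu\in K}g_S(x,y+\nu)$. The empirical SABO Lagrangian is

$$\hat{\mathcal L}_\gamma(x,y):=F(x,y)+\gamma\Big(\hat\phi(x,y)-\min_{y'}\hat\phi(x,y')\Big).\tag{2}$$

We write $\hat x_\gamma$ for the first component of any measurable global minimizer of (2) over $X\times\mathbb R^{d_2}$.

## 3 Minimax Rates for SABO

For $\eta\in(0,1]$, define $m:=\min\{1,M\eta\}$ and

$$r_n:=\sqrt{\frac{d_1}{n}}+\mathbf 1_{\{d_2\ge3\}}\min\left\{m\eta,\ \left(\frac{m^2\eta^2d_1+\eta^4\log d_2+m^2\eta^4d_2}{n}\right)^{1/4}\right\}.\tag{3}$$

For $\eta=0$, set $r_n:=\sqrt{d_1/n}$.

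**Theorem 3.1.** *For all $\kappa>1$, $M\in[1,\infty]$, $\eta\in[0,1]$ and $\rho\ge0$, we have $\mathcal E_n(B_\eta)\asymp r_n$.*

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold and $K=B_\eta$ with $\eta\in[0,1]$. There is a constant $C$, depending only on $\kappa$, such that for every $\gamma>0$,*

$$\mathbb E\Big[\Phi(\hat x_\gamma)-\min_X\Phi\Big]\le Cr_n+\frac1{2\mu\gamma}.$$

Both are proved in Appendix C. For $d_2\ge3$, they have three consequences.

First, at $\eta=1$ the rate is $\min\{1,((d_1+d_2)/n)^{1/4}\}$. The balance described in the introduction is therefore optimal up to its logarithms.

Second, the sharpness-aware inner solution is always within $O(m\eta)$ of the ordinary one (Lemma B.2), and $r_n\lesssim\sqrt{d_1/n}$ holds exactly when $m\eta\lesssim\sqrt{d_1/n}$. The ordinary rate survives only when the radius is too small to move the inner solution by more than its sampling error.

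Third, if $n\le d_2/m^2$, then $r_n\asymp\sqrt{d_1/n}+m\eta$. Substituting the unperturbed empirical inner solution into $F$ already attains this rate, by Lemma B.2 and (7) below. In particular, for $n\le d_2$, ignoring the inner perturbation is minimax optimal up to constants.

The slow rate comes from two antipodal pairs of worst-case perturbations. One pair is balanced at the origin, and the other at distance $\theta$ in a direction orthogonal to both pairs. A change of order $\theta^2$ in the loss decides which pair is active. With $n$ samples, changes of order $n^{-1/2}$ cannot be detected reliably, which leaves $\theta\asymp n^{-1/4}$. This configuration needs three dimensions.

These results concern the objective (1), not the unperturbed test loss. The hard instances depend on $n$, and we make no claim about the cost of minimizing (2).

## 4 General Perturbation Sets

We next ask whether another perturbation set avoids the slow rate. The positive cases follow from a deterministic stability theorem.

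**Theorem 4.1.** *Suppose $d_2\le2$, or $\operatorname{conv}K$ has at most three extreme points. Let $G^0,G^1$ be $\mu$-strongly convex and $L$-smooth, and put $G^s=(1-s)G^0+sG^1$. Suppose $\|\nabla G^1-\nabla G^0\|\le t$ on a convex set containing $\arg\min G^s+B_{\sqrt\kappa}$ for all $s\in[0,1]$. Then*

$$\|y_K(G^1)-y_K(G^0)\|\le17\kappa^2t/\mu .$$

**Theorem 4.2.** *Let $M\in[1,\infty]$ and $\rho\ge0$.*

I. *If $d_2\le2$, or $\operatorname{conv}K$ has at most three extreme points, then for every $\kappa>1$,*
$$\sqrt{d_1/n}\lesssim\mathcal E_n(K)\lesssim\sqrt{(d_1+d_2)/n}.$$

II. *Otherwise, there are constants $\kappa_K,c_K>0$ such that for every $\kappa\ge\kappa_K$,*
$$c_Kn^{-1/4}\le\mathcal E_n(K)\lesssim\big((d_1+d_2)/n\big)^{1/4}.$$

The proofs are in Appendix D. Part II needs no symmetry or smoothness of $K$. For $d_2\ge3$ it covers every norm ball, and even four points in convex position.

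## 5 Inner Objectives with the PL Condition

SABO is analyzed under the PL condition, which we normalize as $\|\nabla_yg\|^2\ge2\mu(g-\min_yg)$. The inner solution in (1) need not be unique in this case. The next result holds for every rule that selects one.

**Theorem 5.1.** *Let $d_2\ge2$, $\kappa>1$, $M\in[1,\infty]$, $\eta\in(0,1]$ and $\rho\ge0$. In Assumption 2.2, replace strong convexity by the PL condition for every sample loss and every mixture of sample losses. Then $\mathcal E_n(B_\eta)\ge1/4$ for every $n$.*

The proof is in Appendix E. In its instances, the ordinary inner solution set is one known line. The example contradicts Lemmas C.5 and E.1 of Anonymous (2026), which assert quadratic growth and the PL condition for the perturbed inner objective. None of our proofs uses results from that paper.

## References

M. Abbas, Q. Xiao, L. Chen, P.-Y. Chen, and T. Chen. Sharp-MAML: Sharpness-aware model-agnostic meta learning. *ICML*, 2022.

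Anonymous. Sharpness-aware bilevel and minimax optimization. Submitted to *ICLR 2027*, 2026.

I. Babuška and A. K. Aziz. On the angle condition in the finite element method. *SIAM J. Numer. Anal.*, 13, 1976.

F. Bao, G. Wu, C. Li, J. Zhu, and B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 49, 2021.

F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel. Learning theory for kernel bilevel optimization. *NeurIPS*, 2025.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

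P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

P. N. Ivanshin and E. N. Sosov. Local Lipschitz property for the Chebyshev center mapping over N-nets. *Mat. Vesnik*, 60, 2008.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

M. Schliserman, S. Vansover-Hager, and T. Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

H. Shen and T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.

P. Szeptycki and F. S. Van Vleck. Centers and nearest points of sets. *Proc. Amer. Math. Soc.*, 85, 1982.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

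A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Wang, P. Bühlmann, and Z. Guo. Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211, 2023.

# Appendix

## A Notation and Related Work

### A.1 Notation

Multiplying $g$ by a positive constant does not change (1). In the proofs we therefore take $L=\sqrt\kappa$ and $\mu=1/\sqrt\kappa$, rescaling $\gamma$ accordingly. Constants $C$ and $O(\cdot)$ depend at most on $\kappa$. Matrices and higher derivatives carry operator norms. The operators $P$ and $P_n$ denote population and empirical means.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $B_{1/8}$ and supported in the interior of $B_{1/4}$. We use the same profile in every dimension, so its first three derivatives are bounded by an absolute constant. Put $\chi_v=\chi(\cdot-v)$ and $\Omega=\chi(\cdot/32)$. Thus $\Omega=1$ on $B_4$.

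### A.2 Related Work

**Sharpness-Aware Learning.** Foret et al. (2021), Abbas et al. (2022) and Anonymous (2026) give PAC-Bayesian upper bounds. Schliserman et al. (2025) prove lower bounds on the ordinary population risk of particular sharpness-aware methods in convex learning. Our lower bounds concern the sharpness-aware bilevel objective and apply to every estimator. We know of no earlier minimax lower bound for it.

**Bilevel Optimization.** Bao et al. (2021) and El Khoury et al. (2025) study generalization without inner perturbations. Lower bounds such as those of Pan and Yang (2026) count first-order oracle calls, whereas here each sample reveals its whole loss function. The penalty estimate in Appendix C.1 follows Shen and Chen (2023).

**Worst-Case Objectives.** Duchi and Namkoong (2021) prove slow minimax rates for distributionally robust risks, driven by rare events. Wang et al. (2023) give estimation rates for maximin models. The square-root estimate in Lemma B.1 is classical (Bonnans and Shapiro, 2000). Chebyshev centers fail to be Lipschitz when the set moves (Szeptycki and Van Vleck, 1982), already for three points in the plane (Ivanshin and Sosov, 2008). In Theorem 4.1 the set is fixed and the function varies, and these cases become Lipschitz.

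**Techniques.** We use the standard second-moment testing argument (Tsybakov, 2009), independent noise in exponentially many separated directions (Feldman, 2016), and the regularized maximum (Demailly, 2012). Lemma D.1 is a maximum angle condition of the kind used in interpolation theory (Babuška and Aziz, 1976).

## B Additional Preliminaries

In the next two lemmas, $G$ and $\tilde G$ are $\mu$-strongly convex and $L$-smooth, and $y_0=\arg\min G$. The function $G_K$ is $\mu$-strongly convex. By Danskin's theorem, $y=y_K(G)$ if and only if

$$0\in\operatorname{conv}\{\nabla G(z):\ z\text{ maximizes }G\text{ on }y+K\}.\tag{4}$$

**Lemma B.1.** *Let $K\subseteq B_\eta$, $y=y_K(G)$ and $\tilde y=y_K(\tilde G)$.*

I. *We have $y+K\subseteq y_0+B_{\sqrt\kappa\eta}$.*

II. *We have $\mu\|y-\tilde y\|^2\le2\sup|G-\tilde G|$, with the supremum over $(y+K)\cup(\tilde y+K)$.*

III. *If two antipodal points maximize $G$ on the sphere of radius $\eta$ about $y'$, then $y'=y_{B_\eta}(G)$.*

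*Proof.* For $z\in y+K$, we have $\frac\mu2\|z-y_0\|^2\le G(z)-G(y_0)\le G_K(y_0)-G(y_0)\le L\eta^2/2$. This proves I. For II, add $G_K(\tilde y)-G_K(y)\ge\frac\mu2\|y-\tilde y\|^2$ to the corresponding inequality for $\tilde G_K$. In III, the two points maximize $G$ on the ball by convexity. Their gradients are nonnegative multiples of opposite normals, so (4) holds. □

**Lemma B.2.** *If $M<\infty$, suppose that $\nabla^2G$ is $ML$-Lipschitz. Then $\|y_{B_\eta}(G)-y_0\|\lesssim m\eta$.*

*Proof.* Lemma B.1 covers $m=1$, so let $m=M\eta<1$. Put $y=y_{B_\eta}(G)$, $p=\nabla G(y)$, $H=\nabla^2G(y)$ and $\Lambda=2(G_K(y)-G(y))/\eta^2$. Strong convexity gives $\Lambda\ge\mu$.

By (4), there is a random maximizing perturbation $\nu$ with $\mathbb E\nabla G(y+\nu)=0$. It satisfies $\|\nu\|=\eta$ and $\nabla G(y+\nu)=\lambda\nu$ for a scalar $\lambda=\lambda(\nu)$. Taylor's formula gives

$$\lambda\nu=p+H\nu+O(M\eta^2),\qquad \Lambda\eta^2=2\langle p,\nu\rangle+\nu^\top H\nu+O(M\eta^3).$$

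Hence $\lambda=\Lambda-\langle p,\nu\rangle/\eta^2+O(M\eta)$. Substituting into $\mathbb E[\lambda\langle p,\nu\rangle]=0$ yields $\langle p,\mathbb E\nu\rangle\ge-CM\eta^2\|p\|$.

Averaging the first Taylor formula gives $\mathbb E\nu=-H^{-1}p+O(M\eta^2)$, so $\langle p,\mathbb E\nu\rangle\le-\|p\|^2/L+CM\eta^2\|p\|$. The two inequalities imply $\mu\|y-y_0\|\le\|p\|\lesssim M\eta^2$. □

**Lemma B.3.** *Let $W(x,v;\zeta)$ be indexed by the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Let it take values in the symmetric $k\times k$ matrices, or in a Euclidean space, in which case set $k=1$. Suppose $\|W\|\le A_0$, and $W$ is $A_1$-Lipschitz in $x$ and $A_2$-Lipschitz in $v$. Then*

$$\mathbb E\sup_{x,v}\|(P_n-P)W\|\lesssim\frac{A_0\sqrt{\log2k}+A_1\sqrt{d_1}+A_2\sqrt{d_2}}{\sqrt n}.$$

*Proof.* For $\|V\|\le r$, the vector and matrix Hoeffding inequalities (Pinelis, 1994; Tropp, 2012) state that $\mathbb P(\|(P_n-P)V\|\ge u)\le2k\,e^{-cnu^2/r^2}$, with $c>0$ absolute. The expected maximum of $N$ such deviations is thus $O(r\sqrt{\log(2kN)/n})$.

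Chain through nets of radii $A_02^{-j}$ in the metric $A_1\|x-x'\|+A_2\|v-v'\|$. This bounds the expectation by $Cn^{-1/2}\int_0^{A_0}\sqrt{\log(2kN(s))}\,ds$. The covering numbers satisfy $\log N(s)\le\sum_{i=1}^2d_i\log(1+4A_i/s)\mathbf 1_{\{s<2A_i\}}$, and integration gives the claim. □

## C Proofs omitted from Section 3

### C.1 Proof of Theorem 3.2

**Reduction to the inner error.** Let $y(x)$ and $\hat y(x)$ be the population and empirical sharpness-aware inner solutions. Put $\hat\Phi(x)=F(x,\hat y(x))$. Since $F$ is $1$-Lipschitz and $\hat\phi(x,\cdot)$ is $\mu$-strongly convex,

$$\hat\Phi(x)\ge\min_y\hat{\mathcal L}_\gamma(x,y)\ge\hat\Phi(x)+\min_{r\ge0}\Big(\frac{\gamma\mu}2r^2-r\Big)=\hat\Phi(x)-\frac1{2\mu\gamma}.$$

Therefore, for any $K$,

$$\Phi(\hat x_\gamma)-\min_X\Phi\le2\sup_X\|\hat y-y\|+\frac1{2\mu\gamma}.\tag{5}$$

**General perturbation sets.** For $x\in X$, every mixture of sample losses has its ordinary minimizer in $B_{2\kappa}$. Let $t$ be the supremum of $\|\nabla_y(g_S-g_{\mathcal D})\|$ on $X\times B_{2\kappa+\sqrt\kappa}$. Lemma B.3 gives $\mathbb Et\lesssim\sqrt{(d_1+d_2)/n}$. Moreover,

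$$\sup_X\|\hat y-y\|\lesssim\sqrt t\ \text{ for every }K,\qquad \sup_X\|\hat y-y\|\lesssim t\ \text{ in the cases of Theorem 4.1}.\tag{6}$$

The first bound is Lemma B.1, applied after subtracting the value of $g_S-g_{\mathcal D}$ at $y=0$. The second is Theorem 4.1, whose proof is independent of this appendix. It settles $d_2\le2$.

**Ordinary solutions.** Let $y_0(x)$ and $\hat y_0(x)$ be the unperturbed inner solutions. The map $y_0$ is $\kappa$-Lipschitz, and $\mu\|\hat y_0(x)-y_0(x)\|\le\|(P_n-P)\nabla_yg(x,y_0(x))\|$. By Lemma B.3,

$$\delta_0:=\sup_X\|\hat y_0-y_0\|\quad\text{satisfies}\quad\mathbb E\delta_0\lesssim\sqrt{d_1/n}.\tag{7}$$

This settles $\eta=0$.

**The case $d_2\ge3$, $\eta>0$.** Define

$$R(x,y,z;\zeta)=g(x,y+z;\zeta)-g(x,y;\zeta)-\langle\nabla_yg(x,y;\zeta),z\rangle.$$

The first- and second-order integral formulas for this remainder show that it is $\min\{2L\|z\|,ML\|z\|^2/2\}$-Lipschitz in $(x,y)$. For $\|z\|\le\sqrt\kappa\eta$, this constant is $O(m\eta)$. Put

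$$Z=\sup_{x\in X,\ \|z\|\le\sqrt\kappa\eta}|(P_n-P)R(x,y_0(x),z)|.$$

The functions $G=PR(x,y_0(x),\cdot)$ and $\hat G=P_nR(x,\hat y_0(x),\cdot)$ are both minimized at $0$. They differ by at most $Cm\eta\delta_0+Z$ on $B_{\sqrt\kappa\eta}$. Also, $y(x)=y_0(x)+y_K(G)$ and $\hat y(x)=\hat y_0(x)+y_K(\hat G)$. Lemmas B.1 and B.2 give

$$\sup_X\|\hat y-y\|\lesssim\delta_0+\min\big\{m\eta,\ \sqrt{m\eta\delta_0+Z}\big\}.\tag{8}$$

To bound $Z$, write $z=\sqrt\kappa\eta v$. If $m=1$, apply Lemma B.3 to $R$ with $(A_0,A_1,A_2)=C(\eta^2,\eta,\eta^2)$.

If $m<1$, split off $\frac12z^\top\nabla^2_{yy}g(x,y_0(x);\zeta)z$. Apply the lemma to this Hessian with $k=d_2$ and constants $C(1,M,0)$. Apply it to the remaining scalar function with constants $C(M\eta^3,M\eta^2,M\eta^3)$. In both cases,

$$\mathbb EZ\lesssim\big(m\eta\sqrt{d_1}+\eta^2\sqrt{\log d_2}+m\eta^2\sqrt{d_2}\big)/\sqrt n.$$

Now (5), (7), (8) and Jensen's inequality prove the theorem. □

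### C.2 Proof of Theorem 3.1

The upper bound is Theorem 3.2 with $\gamma=1/(\mu r_n)$. For the lower bound, we first reduce to testing and then construct the inner losses.

Say that a smooth function $G_0$ has *margin* $a_0>0$ if, everywhere,

$$(\mu+a_0)I\preceq\nabla^2G_0\preceq(L-a_0)I,\qquad\|\nabla^3G_0\|\le M(L-a_0),$$

and $\|\nabla G_0(0)\|\le L-a_0$.

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $G_0$ have margin $a_0$. Let $\Delta_1,\dots,\Delta_N$ be smooth, and suppose every sum $\sum_i\pm\Delta_i$ has derivatives of orders $0,1,2$ bounded by $c_0a_0$ and third derivative bounded by $c_0a_0M$. Let $b\in(0,1]$ satisfy $32nb^2\le d_1+\log N$.*

*Suppose that, for every $i$, the first coordinate of $y_K(G_0)$ exceeds that of $y_K(G_0+b\Delta_i)$ by at least $\delta>0$, and both lie in $[-3,3]$. Then $\mathcal E_n(K)\ge\delta/68$.*

*Proof.* Take a maximal $1/2$-separated set $x_1,\dots,x_J$ in $X$. Comparing volumes gives $J\ge2^{d_1}$. For $\zeta\in\{\pm1\}^{N\times J}$, define

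$$g(x,y;\zeta)=G_0(y)+\sum_{i,j}\zeta_{ij}\,\chi_{x_j}(x)\,\Delta_i(y),\qquad f(x,y)=\arctan y_1.\tag{9}$$

The supports of the $\chi_{x_j}$ are disjoint. By the product rule and $M\ge1$, Assumptions 2.1–2.3 hold if $c_0$ is small.

Under $\mathcal D_0$, let the signs be independent and unbiased. Under $\mathcal D_{ij}$, change only the mean of $\zeta_{ij}$, to $b$. The population loss is then $G_0+b\chi_{x_j}(x)\Delta_i$.

Let $E_j$ be the event $\chi_{x_j}(\hat x)>0$. These events are disjoint. We have $F(x,y)=\arctan(y_1+\max_{\nu\in K}\langle e_1,\nu\rangle)$, and $\arctan'\ge1/17$ on $[-4,4]$. Under $\mathcal D_{ij}$, comparison with $x_j$ shows that the excess risk is at least $\delta/17$ outside $E_j$.

Let $\Lambda_j$ be the average over $i$ of the likelihood ratios of $\mathcal D_{ij}^n$ to $\mathcal D_0^n$. Under $\mathcal D_0^n$ these ratios are independent, so $\Lambda_j$ has mean $1$ and variance $V=((1+b^2)^n-1)/N$. Since $nb^2\le\frac1{16}\log(NJ)\le\log(1+NJ/16)$, we have $V\le J/16$. By Cauchy–Schwarz,

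$$\frac1{NJ}\sum_{i,j}\mathbb P_{ij}(E_j)\le\frac1J\sum_j\Big(\mathbb P_0(E_j)+\sqrt{V\,\mathbb P_0(E_j)}\Big)\le\frac1J+\sqrt{\frac VJ}\le\frac34.\tag{10}$$

Thus, under some $\mathcal D_{ij}$, the event $E_j$ fails with probability at least $1/4$. □

For $d_2\ge3$, let $0<a\le1/8$, $\sigma=am$ and $0<\theta\le\sigma$. Define

$$Q(z)=\frac12\|z\|^2-\frac a2z_1^2,\qquad\ell(z)=\frac{\theta^2}{2a}-(1-a)\theta z_1,$$

$$\Gamma(z)=Q(z)+(\chi_{e_2}+\chi_{-e_2})(z)\,\ell(z)+\sigma\chi_{e_3}(z)\,(z_3-1).\tag{11}$$

Then $\nabla\Gamma(0)=0$, $\|\nabla^2\Gamma-I\|\le Ca$ and $\|\nabla^3\Gamma\|\le Cam$.

**Lemma C.2.** *The function $\Gamma$ has the following properties.*

I. *On the unit sphere about $\theta e_1$, it is maximal at $\theta e_1\pm e_2$.*

II. *Suppose $s:=4\theta^2/(a\sigma)\le1/8$, and put $\beta=s(1+\sigma/2)$. On the unit sphere about $se_3$, the function $\Gamma(z)-\beta z_3$ is maximal at $se_3\pm e_3$.*

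III. *Let $u\perp e_1,e_2$ be a unit vector with $u=e_3$ or $|\langle u,e_3\rangle|\le1/2$. On the unit sphere about $0$, let $\Psi\le1$ and $\Psi(\pm u)=1$, and let $\Psi\le1/2$ on the supports of $\chi_{\pm e_2}$. With $t=2\theta^2/a$, the function $\Gamma+t\Psi$ is maximal on this sphere at $\pm u$.*

*Proof.* The three cutoffs in (11) have disjoint supports and values in $[0,1]$. Completing the square gives

$$\max\{0,\ell(z)\}-\tfrac a2z_1^2\le\theta^2/a.\tag{12}$$

**Part I.** On this sphere the last term of (11) is nonpositive. With $A=(1-\theta^2)/2$,

$$Q=A+\theta z_1-\frac a2z_1^2\le A+\frac{\theta^2}{2a},\qquad Q+\ell=A+\frac{\theta^2}{2a}+\frac{a\theta^2}2-\frac a2(z_1-\theta)^2.$$

Hence $\Gamma\le\max\{Q,Q+\ell\}\le A+\frac{\theta^2}{2a}+\frac{a\theta^2}2$. Equality holds at $\theta e_1\pm e_2$, because $\theta\le1/8$.

**Part II.** Write $z=se_3+\nu$ with $\|\nu\|=1$. For a constant $A'$,

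$$Q-\beta z_3=A'-\frac{\sigma s}2\nu_3-\frac a2z_1^2\le A'+\frac{\sigma s}2.$$

Equality holds at $\nu=-e_3$, where all three cutoffs vanish.

Adding $\sigma(z_3-1)=\sigma(s+\nu_3-1)$ makes the coefficient of $\nu_3$ positive. The resulting function has the same maximum $A'+\sigma s/2$, attained at $\nu=e_3$, where $\chi_{e_3}(z)=1$. The bound therefore also holds on the support of $\chi_{e_3}$.

On the supports of $\chi_{\pm e_2}$, we have $|\nu_3|\le1/2$. By (12), the value there is at most $A'+\sigma s/4+\theta^2/a=A'+\sigma s/2$.

**Part III.** The last term of (11) is nonpositive on the sphere and vanishes at $\pm u$. Off the supports of $\chi_{\pm e_2}$, we have $\Gamma+t\Psi\le\frac12+t$, with equality at $\pm u$. On these supports, (12) gives the bound $\frac12+\theta^2/a+t/2=\frac12+t$. □

*Proof of the lower bound.* Put $a_0=(1-\mu)/2$, and choose $a$ small depending only on $\kappa$.

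**The term $\sqrt{d_1/n}$.** This step works for every $K$ and $d_2$. Take $G_0=\frac12\|y\|^2$, $N=1$, $\Delta_1=ay_1\Omega(y)$ and $b=\sqrt{d_1/(32n)}$. On $B_4$, the function $G_0+b\Delta_1$ equals $\frac12\|y+abe_1\|^2$ up to a constant. Since $y_K(G_0)+K\subseteq B_1$, condition (4) gives $y_K(G_0+b\Delta_1)=y_K(G_0)-abe_1$. Lemma C.1 yields $\mathcal E_n(K)\gtrsim\sqrt{d_1/n}$.

**The three fourth-root terms.** Let $d_2\ge3$, $\eta>0$ and $G_0(y)=\eta^2\Gamma(y/\eta)$. Its third derivative is at most $Cam/\eta\le CaM$, so $G_0$ has margin $a_0$. Lemmas B.1 and C.2 give $y_K(G_0)=\eta\theta e_1$.

Choose a maximal family of unit vectors $u_1=e_3,u_2,\dots,u_{N_*}$, orthogonal to $e_1,e_2$, with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. By maximality, the double caps $|\langle u_i,\cdot\rangle|>1/2$ cover the unit sphere of this subspace. Each has measure at most $2e^{-(d_2-2)/8}$, so $1+\log N_*\gtrsim d_2$.

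We use the following three families.

| $\Delta_i(y)$ | $N$ | Range of $b$ | $\theta^2$ | Order of $\eta\theta$ |
|---|---|---|---|---|
| $-a\,y_3\,\Omega(y)$ | $1$ | $b\le m\eta$ | $\dfrac{a^3mb}{4\eta(1+\sigma/2)}$ | $\sqrt{m\eta b}$ |
| $a\,y_{i+2}^2\,\Omega(y)$ | $d_2-2$ | $b\le m^2$ | $a^2b/2$ | $\eta\sqrt b$ |
| $am\eta^2(\chi_{u_i}+\chi_{-u_i})(y/\eta)$ | $N_*$ | $b\le m$ | $a^2mb/2$ | $\eta\sqrt{mb}$ |

In each row, $\theta\le am$. Every signed sum has derivatives of orders $0,1,2$ bounded by $Ca$, and third derivative bounded by $CaM$. In the second row, this holds because diagonal sign matrices have norm one. In the third, it holds because the supports are disjoint.

Substitute $y=\eta z$ and divide by $\eta^2$. The cutoff $\Omega$ equals $1$ on all spheres involved. The first row becomes Lemma C.2-II with $\beta=ab/\eta\le1/8$. The second becomes part III with $\Psi=z_{i+2}^2$ and $t=ab$. The third becomes part III with $\Psi=\chi_{u_i}+\chi_{-u_i}$ and $t=amb$.

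By Lemma B.1-III, the first coordinate of $y_K(G_0+b\Delta_i)$ is zero in every case. Apply Lemma C.1 with $\delta=\eta\theta$ and the largest $b$ allowed by both the table and $32nb^2\le d_1+\log N$. The three rows give

$$\mathcal E_n(B_\eta)\gtrsim\min\{m\eta,(T/n)^{1/4}\}\qquad\text{for }\ T=m^2\eta^2d_1,\quad\eta^4\log d_2,\quad m^2\eta^4d_2.$$

The largest of the four lower bounds is at least a constant multiple of (3). □

## D Proofs omitted from Section 4

The stability theorem rests on the fact that gradients at three balanced points of equal height cannot form a triangle with an angle close to $\pi$.

**Lemma D.1.** *Let $G$ be $\mu$-strongly convex and $L$-smooth. Let $z_i$ be at most three distinct points with equal values of $G$, and suppose the gradients $p_i=\nabla G(z_i)$ have $0$ in their convex hull. For every unit vector $v\in V:=\operatorname{span}\{p_i\}$, there are $i\ne j$ with*

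$$|\langle p_i-p_j,v\rangle|\ge\frac{\|p_i-p_j\|}{16\kappa}.$$

*Proof.* The $p_i$ are distinct and $V$ is their affine hull. The claim is immediate if $\dim V\le1$, so suppose there are three points and $\dim V=2$.

Put $c=1/(2\sqrt\kappa)$. Since $G(z_i)=G(z_j)$, the standard bounds on the Bregman divergence give

$$\langle p_i,z_i-z_j\rangle\ge\max\Big\{\frac\mu2\|z_i-z_j\|^2,\ \frac1{2L}\|p_i-p_j\|^2\Big\}\ge c\|z_i-z_j\|\,\|p_i-p_j\|.$$

The same bound holds for $\langle-p_j,z_i-z_j\rangle$. Hence

$$\|\lambda p_i-(1-\lambda)p_j\|\ge c\|p_i-p_j\|\qquad\text{for all }\lambda\in[0,1].\tag{13}$$

Write $p_i=(\alpha_i,\beta_i)$ in an orthonormal basis of $V$ starting with $v$. Let $D$ be the diameter of the triangle. Suppose the claim fails, so that $|\alpha_i-\alpha_j|\le\varepsilon\|p_i-p_j\|$ for all pairs, where $\varepsilon=c^2/4$.

Since the triangle contains $0$, we have $|\alpha_i|\le\varepsilon D$. Every vertex is at distance at least $D/2$ from another, so (13) gives $\|p_i\|\ge cD/2$. Thus $|\beta_i|\ge cD/4$. Two of the $\beta_i$ have the same sign, and we may assume $\beta_1,\beta_2>0$. Then

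$$\left\|\frac{\beta_2p_1-\beta_1p_2}{\beta_1+\beta_2}\right\|=\frac{|(\beta_2-\beta_1)\alpha_1+\beta_1(\alpha_1-\alpha_2)|}{\beta_1+\beta_2}\le\Big(\frac{2\varepsilon}c+\varepsilon\Big)\|p_1-p_2\|<c\|p_1-p_2\|.$$

This contradicts (13). □

### D.1 Proof of Theorem 4.1

If $\operatorname{conv}K$ has at most three extreme points, replace $K$ by these points. This does not change $G_K$ for convex $G$. If $d_2\le2$, it suffices to treat finite $K$, because the solutions for increasingly dense finite subsets converge by strong convexity. In either case, (4) can be realized with at most three points, using Carathéodory's theorem in the plane.

Put $h=G^1-G^0$ and $y_s=y_K(G^s)$. By Lemma B.1, the path $y_s$ is continuous, and $\|\nabla h\|\le t$ on each $y_s+\operatorname{conv}K$. It suffices to prove, for every $s$, that

$$\limsup_{s'\to s}\frac{\|y_{s'}-y_s\|}{|s'-s|}\le\frac{17\kappa^2t}\mu.$$

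Choose $s_k\to s$ realizing the upper limit. Put $\delta_k=y_{s_k}-y_s$ and $\tau_k=t|s_k-s|$. Along a subsequence, (4) holds at $s_k$ with a fixed set of at most three points $\nu_i\in K$ and convergent weights $\pi_i^k$. By continuity, the points $y_s+\nu_i$ satisfy the hypotheses of Lemma D.1 for $G^s$. Let $p_i$ and $V$ be as in that lemma, and let $\Pi$ be the orthogonal projection onto $V$.

**The component in $V$.** The values $G^{s_k}(y_{s_k}+\nu_i)$ are equal, and so are the values $G^s(y_s+\nu_i)$. Expanding $G^{s_k}=G^s+(s_k-s)h$ gives

$$|\langle p_i-p_j,\delta_k\rangle|\le\tau_k\|\nu_i-\nu_j\|+L\|\delta_k\|^2\le\frac{\tau_k}\mu\|p_i-p_j\|+L\|\delta_k\|^2.$$

The $p_i$ are distinct and do not depend on $k$. Lemma D.1 therefore yields

$$\|\Pi\delta_k\|\le16\kappa\tau_k/\mu+o(\|\delta_k\|).$$

**The full displacement.** Let $H_k=\sum_i\pi_i^kG^s(\cdot+\nu_i)$ and $w_k=\nabla H_k(y_{s_k})-\nabla H_k(y_s)$. The first gradient has norm at most $\tau_k$, by (4) at $s_k$. The second lies in $V$. Thus $\|(I-\Pi)w_k\|\le\tau_k$, and

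$$\mu\|\delta_k\|^2\le\langle w_k,\delta_k\rangle\le L\|\delta_k\|\,\|\Pi\delta_k\|+\tau_k\|\delta_k\|.$$

It follows that $\|\delta_k\|\le17\kappa^2\tau_k/\mu+o(\|\delta_k\|)$, as required. □

### D.2 Proof of Theorem 4.2

Both upper bounds follow from (5) and (6). The lower bound in part I was proved in Appendix C.2. It remains to prove the lower bound in part II.

**Two disjoint opposite pairs.** Let $h_K(p)=\max_{\nu\in K}\langle p,\nu\rangle$. By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. At such a point $p$, the maximizer $\nu(p)=\nabla h_K(p)$ is unique. Moreover, for some $C_p$ and all small $v$,

$$h_K(p+v)\le\langle p+v,\nu(p)\rangle+C_p\|v\|^2.$$

Take $v=\varepsilon(\nu-\nu(p))$ with a small fixed $\varepsilon>0$. This gives $c_p>0$ such that $\langle p,\nu(p)-\nu\rangle\ge c_p\|\nu-\nu(p)\|^2$ for all $\nu\in K$.

Consider the two-element sets $\{\nu(p),\nu(-p)\}$, for those $p$ at which both expansions exist. If no two were disjoint, they would all lie in one three-point set or all share a point $\nu_0$.

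In the first case, $h_K$ would be the support function of three points. In the second, $\langle p,\nu-\nu_0\rangle$ would have one sign on $K$ for almost every $p$, which forces $K$ to lie on a line. Both cases are excluded.

After scaling the directions, we obtain four distinct points $\nu_i\in K$ and vectors $p_i$ with $p_2=-p_1$, $p_4=-p_3$ and

$$\langle p_i,\nu_i-\nu\rangle\ge\|\nu-\nu_i\|^2\qquad(\nu\in K).$$

Since $d_2\ge3$, we may rotate coordinates so that every $p_i$ is orthogonal to $e_1$.

**The loss.** Put $q_i(z)=\langle p_i,z-\nu_i\rangle+\frac12\|z-\nu_i\|^2$. By Young's inequality,

$$q_i(\nu+se_1)\le\tfrac32s^2-\tfrac14\|\nu-\nu_i\|^2\qquad(\nu\in K,\ s\in\mathbb R).\tag{14}$$

Let $3r$ be the least distance between the $\nu_i$, and let $\tau=r^2/32$. For $0<\theta\le\sqrt\tau$, define

$$Q_i(z)=q_i(z-\theta e_1)+2\theta^2\quad(i=1,2),\qquad Q_i=q_i\quad(i=3,4),$$

$$G_0(z)=\mathbb E\max_i\{Q_i(z)+\tau\xi_i\}.$$

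Here the $\xi_i$ are independent, with a fixed smooth even density supported in $[-1,1]$.

The function $G_0-\frac12\|z\|^2$ is a mollified maximum of four affine functions with bounded slopes. It is convex, and its first three derivatives are bounded in terms of $K$. Hence $G_0$ has margin $1/2$ for all $\kappa$ above some $\kappa_K$.

At every point of $K\cup(K+\theta e_1)$, inequality (14) shows that all but at most one of the $Q_i$ are at most $-4\tau$. If the remaining one is at least $-2\tau$, then $G_0$ equals it. Otherwise $G_0<0$. So $G_0\le\max\{0,Q_1,\dots,Q_4\}$ on this set, and $G_0=Q_i$ near any of its points where $Q_i\ge0$.

**The two solutions.** On $K+\theta e_1$, inequality (14) gives $G_0\le2\theta^2$. Equality holds at $\nu_1+\theta e_1$ and $\nu_2+\theta e_1$, where the gradients are $\pm p_1$. By (4), $y_K(G_0)=\theta e_1$.

Choose a smooth, compactly supported $\psi$ with values in $[0,1]$. Let it equal $1$ near $\nu_3,\nu_4$ and $0$ within distance $r$ of $\nu_1,\nu_2$. Set $\Delta_1=a\psi$, $b=(32n)^{-1/2}$ and $4\theta^2=ab$. Here $a\le4\tau$ is small enough for Lemma C.1 and depends only on $K$.

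At points of $K$ within distance $r$ of $\nu_1$ or $\nu_2$, we have $G_0+b\Delta_1\le\frac72\theta^2$. Elsewhere on $K$, we have $G_0\le0$, so $G_0+b\Delta_1\le4\theta^2$. Equality holds at $\nu_3$ and $\nu_4$, where the gradients are $\pm p_3$. Thus $y_K(G_0+b\Delta_1)=0$. Lemma C.1 gives $\mathcal E_n(K)\ge\theta/68=c_Kn^{-1/4}$. □

## E Proofs omitted from Section 5

### E.1 Proof of Theorem 5.1

Write $y=(y_1,w)$, and let $\psi_\pm(y)=\chi((y\mp3e_1)/8)$. Thus $\psi_\pm$ equals $1$ within distance $1$ of $\pm3e_1$, and vanishes at distance $2$ or more. Use the construction (9) with $N=1$, $b=(32n)^{-1/2}$ and

$$G_0(y)=\frac12\|w\|^2\Big(1-\frac{ab}2\psi_+(y)\Big),\qquad\Delta_1(y)=-\frac a2\|w\|^2\psi_-(y).$$

Every mixture of sample losses has the form $\frac12\|w\|^2(1+\varphi(x,y))$. Here $\varphi$ vanishes for $\|w\|\ge2$, and its derivatives of orders $0$ to $3$ are $O(a)$. Hence $\|\nabla_wg\|\ge(1-Ca)\|w\|$ and $0\le g\le\frac12(1+Ca)\|w\|^2$. For small $a$, the PL condition and all the smoothness assumptions hold. The ordinary solution set is the line $w=0$.

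Each perturbed objective attains its minimum, since it is coercive in $w$ and independent of $y_1$ for $|y_1|\ge6$. Every ball of radius $\eta$ about $(y_1,w)$ contains a point $(y_1,w')$ with $\|w'\|\ge\eta$. This gives two comparisons.

- The perturbed objective of $G_0$ is at least $\eta^2/2$ when $y_1\le1$, and equals $(1-ab/2)\eta^2/2$ at $3e_1$. All its minimizers have $y_1>1$.
- The perturbed objective of $G_0+b\Delta_1$ is at least $(1-ab/2)\eta^2/2$ when $y_1\ge-1$, and equals $(1-ab)\eta^2/2$ at $-3e_1$. All its minimizers have $y_1<-1$.

Under $\mathcal D_{1j}$, the excess risk outside $E_j$ is therefore at least

$$\arctan(1+\eta)-\arctan(\eta-1)\ge\arctan2>1.$$

Inequality (10) does not use convexity, so the expected excess risk is at least $1/4$ for some $j$. □

Finally, every point $(y_1,0)$ with $y_1<0$ is a local minimizer of the perturbed objective of $G_0$, with optimality gap $ab\eta^2/4>0$. Its distance to the global minimizers tends to infinity as $y_1\to-\infty$. Although $G_0$ is smooth and PL, its perturbed objective thus satisfies neither the PL inequality nor quadratic growth, with any constant.
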